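# Almost-Linear-Time Glauber Coordination over Degree-Balanced Networks with a Consensus Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** When neighboring agents gain from being active together and pay for being active, the best schedule is often a consensus: everybody is active for a fraction $q$ of the time and idle for the rest. Jang, Shin and Yi approximate optimal schedules by the Glauber dynamics of an Ising model, whose parameter they select by entropy regularization. We ask how fast the same dynamics can be when the parameter is selected for speed. We answer this for consensus optima, at fixed accuracy, on networks whose maximum degree is within a constant factor of the average degree. First, every such network with $n$ nodes has a ferromagnetic parameter that meets the accuracy and mixes in time $n^{1+o(1)}$, with each node updating at unit rate. On expanders, at small error, this is optimal up to the factor $n^{o(1)}$, while the regularized parameter needs exponential time once the regularization is weak. Second, we characterize the best relaxation time of each such network. Up to an exponent arbitrarily close to one and a change of accuracy, it is the community size needed to partition the network while cutting few edges. Our parameters are designed centrally, and the dynamics itself is unchanged.

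## 1 Introduction

Two sensors can exchange data only while both are awake, and two users benefit from compatible technologies only while both use them. Since activity is costly, a network of such agents should alternate between activity and rest, and neighbors should alternate together. Jang, Shin and Yi [1] model this by the problem

$$\textbf{(CG-OPT)}\qquad \max_{\lambda}\ \sum_{(i,j)\in E}U_{ij}(\lambda_{ij})-\sum_{i\in V}C_i(\lambda_i),\tag{1}$$

where $\lambda_i$ is the fraction of time that node $i$ is active, and $\lambda_{ij}$ is the fraction of time that both $i$ and $j$ are. Their schedules come from a one-hop mechanism **CDM**$(\theta)$, the Glauber dynamics of an Ising model. Their three algorithms drive $\theta$ to the same point $\theta^\circ$, which solves an entropy-regularized version of (1) and is the Nash equilibrium of an associated game. Their simulations show that better accuracy is paid for by much slower convergence.

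Many parameters other than $\theta^\circ$ are nearly optimal, so we ask: *among all nearly optimal parameters, which makes* **CDM** *fastest, and how fast is it?* We study the case where the optimum is a consensus. There is reason for pessimism. On an expander, a nearly optimal Ising model must have two coexisting phases, one almost all active and one almost all idle. Coexistence is the standard cause of exponentially slow Glauber dynamics. We show that this slowdown can be avoided. Call a network *degree-balanced* if its maximum degree is at most a constant times its average degree. For consensus optima on such networks, we obtain the following.

***C1.*** For every fixed accuracy, we construct a ferromagnetic parameter under which **CDM** mixes in time $n^{1+o(1)}$ from every initial configuration. More precisely, the relaxation time is at most $k^{1+o(1)}$ whenever the network splits into communities of at most $k$ nodes with few edges between them.

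***C2.*** We prove a converse for all parameters, ferromagnetic or not. A nearly optimal parameter with relaxation time $T$ yields such a partition into communities of $O(T^{1+\gamma})$ nodes, for any fixed $\gamma>0$. Thus community size determines the optimal exponent of the relaxation time.

***C3.*** For a natural family of utilities and costs on expanders, we show that $\theta^\circ$ has exponential relaxation time once its efficiency parameter exceeds a constant. For these instances, the exponential slowdown comes from the choice of parameter.

***Organization.*** Section 2 discusses earlier work and Section 3 formulates the problem. Section 4 gives the construction and the main theorem. Section 5 compares it with the Nash equilibrium, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Related Work

The approach of [1] descends from adaptive CSMA [2], where high efficiency is known to cause slow mixing on many conflict graphs [3]. For coordination games, Montanari and Saberi [4] relate the time for logit dynamics to reach the risk-dominant consensus to a tilted cutwidth. Wang, Akyol and Vasconcelos [5] optimize the network for the stationary probability of coordination. In both of these works the interaction strengths are given.

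The closest structural result is due to Hutchcroft, Rospuskova and Tamuz [6], with sharper bounds by Peretz and Kraizberg [7]. On bounded-degree networks, nearly perfect coordination with a bounded communication radius is possible exactly when the networks are hyperfinite. Logit dynamics, run for a bounded time, achieves it [6]. We require a stationary chain that keeps switching between the two consensus states, and we determine its optimal speed on non-hyperfinite networks too. The relevant measure of a community is then its number of nodes rather than its diameter. On a bounded-degree expander these have orders $n$ and $\log n$.

The fastest mixing problem [8, 9] optimizes transition rates for a fixed stationary law, whereas we fix the update rule and optimize the law. Recent fast mixing results for low-temperature Ising models, such as [10], work within one phase. The best general bound for our problem that we can draw directly from earlier work is $n^{O(\log n)}$, for bounded degree. It comes from putting strong couplings on a spanning tree and applying the cutwidth bound of Berger, Kenyon, Mossel and Peres [11].

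We borrow several ideas. Flattening a free-energy barrier by reweighting is the multicanonical method [12], which uses a global weight. Simulating one Ising model inside another through a graph minor is standard in quantum annealing [13]. Our embedding follows the argument for minors of expanders presented in [14]. The mixing analysis uses the decomposition method of [15], and passes from variance to entropy on a tree as in [16]. The converse adapts the small-set argument of Arora, Barak and Steurer [17]. The new ingredient is a hierarchy of pairwise interactions in which each level multiplies the number of nodes and the relaxation time by nearly the same factor.

## 3 Model and Objective

### 3.1 System Model

***Network model.*** Let $G=(V,E)$ have $n$ nodes, $m\ge1$ edges and degrees $d_i$. It is *$K$-balanced* if $\max_i d_i\le 2Km/n$. This covers regular graphs of any degree, and graphs of maximum degree at most $K$ without isolated nodes. Let $\partial_G(X)$ be the number of edges leaving $X\subseteq V$, and $e(X,Y)$ the number between disjoint sets $X$ and $Y$. A graph is a *$\varphi$-expander* if $\partial(X)\ge\varphi|X|$ whenever $X$ contains at most half of its nodes.

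The *community size* $\kappa(G,\varepsilon)$ is the least $k$ for which $V$ has a partition into parts of at most $k$ nodes, with at most $\varepsilon m$ edges between different parts.

***Mechanism.*** For $\theta\in\mathbb R^{V\cup E}$, let

$$p_\theta(\sigma)\propto\exp\Big(\sum_i\theta_i\sigma_i+\sum_{(i,j)\in E}\theta_{ij}\sigma_i\sigma_j\Big),\qquad\sigma\in\{0,1\}^V.$$

In **CDM**$(\theta)$, each node resamples its state at rate one from its conditional law given its neighbors. The long-term rates are $s_i=\mathbb E_\theta[\sigma_i]$ and $s_{ij}=\mathbb E_\theta[\sigma_i\sigma_j]$. We call $\theta$ *ferromagnetic* if all $\theta_{ij}\ge0$.

For a law $\pi$ and a set $S$ of nodes, put

$$\mathcal E^\pi_S(f)=\mathbb E_\pi\operatorname{Var}_\pi(f\mid\sigma_{S^c})=\min\big\{\mathbb E_\pi(f-h)^2:\ h\text{ does not depend on }\sigma_S\big\},\tag{2}$$

and $\mathcal E^\pi=\sum_i\mathcal E^\pi_{i}$. The *relaxation time* is $t_{\rm rel}(\theta)=\sup_f\operatorname{Var}_{p_\theta}(f)/\mathcal E^{p_\theta}(f)\ge1$. In stationarity, an empirical rate measured over time $t$ has variance at most $t_{\rm rel}/(2t)$. The *mixing time* $t_{\rm mix}(\theta)$ is the time needed to come within total variation distance $1/4$ of $p_\theta$ from every start.

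### 3.2 Problem Description: Fastest Coordination

***Objective.*** We assume that (1) has a *consensus optimum*, meaning that $\lambda^\star_i=\lambda^\star_{ij}=q$ for all nodes and edges, for some $q\in(0,1)$. We measure the distance from it by

$$\operatorname{err}(\theta)=\frac1m\sum_{(i,j)\in E}\Big(\mathbb P_\theta(\sigma_i\ne\sigma_j)+\frac{|s_i-q|+|s_j-q|}{2}\Big).$$

Our goal is to determine

$$\tau(G,\varepsilon)=\inf\{t_{\rm rel}(\theta):\operatorname{err}(\theta)\le\varepsilon\}.$$

***Example.*** Let $U$ be increasing and strictly concave, and let $C$ be strictly convex, both twice continuously differentiable on $[0,1]$. Suppose $U-C$ is maximized at $q\in(0,1)$, and set

$$U_{ij}=U,\qquad C_i=\tfrac12d_i\,C.\tag{3}$$

On a regular graph this just says that all agents are identical. The objective is the sum over edges of $U(s_{ij})-\frac12C(s_i)-\frac12C(s_j)$. Since $s_{ij}\le\min(s_i,s_j)$, each term is at most $U(q)-C(q)$, with equality only if $s_i=s_j=s_{ij}=q$. So the optimum is a consensus.

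The loss of an edge and its term in $\operatorname{err}$ are nonnegative continuous functions on the compact set of laws on $\{0,1\}^2$, with the same unique zero. For every $\eta>0$, each is therefore at most $\eta$ plus a multiple of the other. Hence the loss of gain per edge tends to zero if and only if $\operatorname{err}$ does, uniformly over networks.

## 4 Fast Coordination: Design and Analysis

### 4.1 Parameter Design

We first delete the edges between communities. We then keep a bounded-degree sample of the remaining edges and split the resulting graph into weak expanders. Appendix A.3 shows that these reductions cost little accuracy. Each expander receives the following parameter.

Fix $\Delta$. Let $k$ be large in terms of $\Delta$ and $q$, and put $L=\log k$. Let $F$ be an $L^{-2}$-expander with $k'\le k$ nodes and maximum degree at most $\Delta$. Set

$$\delta=L^{-20},\quad b=\big\lceil e^{\sqrt{L\log L}}\big\rceil,\quad J=\frac1{4\sqrt b},\quad r=\Big\lceil\frac{\log(1/\delta)}J\Big\rceil,\quad R=2L^4r(b+1)^2.$$

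**S1. Layout.** Let $h=\lfloor k'/L^7\rfloor$ and $N_D=1+b+\dots+b^D$. Let $D$ be the largest nonnegative integer with $N_D\,r(b+1)\le h$, or $0$ if there is none. Put $\ell=\max\{1,\lfloor h/N_D\rfloor\}$, so that $\ell\le r(b+1)^2$.

Form a graph $H$ by taking a path of $\ell$ sites for each vertex $u$ of the complete $b$-ary tree of depth $D$. If $D\ge1$, divide the first $r(b+1)$ sites of each path into $r$ consecutive groups of $b+1$ sites. For each non-leaf $u$, each $a\le r$ and each $j\le b$, join the $j$th site in group $a$ of $u$ to the last site in group $a$ of the $j$th child of $u$. Then $H$ has maximum degree at most three.

Find in $F$ a subdivision of $H$ in which every edge becomes a path of at most $2L^4$ nodes. We call the image of the path of $u$ *register* $u$, and the images of the joining edges *rungs*. Cover $F$ by disjoint *pendant trees* of at most $L^{11}$ nodes, each containing exactly one node of the subdivision.

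**S2. Law of the registers.** Let register $u$ have nodes $v_1,\dots,v_{R_u}$ in order, so that $R_u\le R$. It is *legal* if it reads $1^x0^{R_u-x}$ for some $x$, and we then write $X_u=x$. Its *checkpoints* are $0$, $R_u$ and, if $D\geq1$, the positions of the last sites of groups $1,\dots,r-1$.

Let $w_u=\delta/r$ at interior checkpoints and $w_u=\delta/R$ at non-checkpoints. Let $w_u(0)=w_u(R_u)=1$, except that $w_u(0)=1-q$ and $w_u(R_u)=q$ at the root. Let $\mu$ be the following Markov chain indexed by the tree. The root has law proportional to its weight $w$. If the parent of $u$ has value $x$, then $X_u=y$ with probability

$$Q_u(x,y)=\frac{w_u(y)\,e^{-J\operatorname{dis}_u(x,y)}}{Z_u(x)}.$$

Here $\operatorname{dis}_u(x,y)$ counts the rungs between $u$ and its parent whose two ends differ, and $Z_u(x)$ normalizes. Thus

$$\mu(X)\propto\prod_u\psi_u(X_u)\prod_{\text{rungs}}e^{-J\mathbf 1\{\text{ends differ}\}},\qquad \psi_u(x)=\frac{w_u(x)}{\prod_{u'\text{ child of }u}Z_{u'}(x)}.\tag{4}$$

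**S3. Parameter.** Let $p_\theta$ be proportional to the product of the following factors.

- **(a)** Node $v_i$ of register $u$ has the factor $(\psi_u(i)/\psi_u(i-1))^{\sigma_{v_i}}$.
- **(b)** Every edge of a pendant tree, and all but one edge of each rung, has the factor $\delta^{\mathbf 1\{\sigma_i\ne\sigma_j\}}$. The remaining *weak* edge of the rung has the factor $t^{\mathbf 1\{\sigma_i\ne\sigma_j\}}$. We choose $t\in[\frac12,1]$ so that summing over the interior of the rung gives a constant times $e^{-J\mathbf 1\{\text{ends differ}\}}$.
- **(c)** Each edge $(v_i,v_{i+1})$ of a register has the factor $\exp(-6L(1-\sigma_{v_i})\sigma_{v_{i+1}})$.

All other edges have coupling zero. The resulting parameter is ferromagnetic.

### 4.2 Rationale behind the Design

This subsection is heuristic. A register is a counter whose value is the position of a domain wall. Each child is tied to its parent by many weak rungs. Their total strength $Jr\approx\log(1/\delta)$ makes the child copy a parent that is entirely active or entirely idle. At intermediate values of the parent, its $b$ children are undecided, which would normally create a free-energy barrier of order at least $b$. The denominators in (4) cancel this barrier exactly. Because the counter is unary, node parameters suffice for the cancellation.

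Moving the parent by one group changes the law of each child by about $1/\sqrt b$. The $b$ children together can barely detect such a change, so the parent moves about one group each time the children refresh. A random walk crosses $r$ groups in $r^2=bL^{O(1)}$ steps. Each level therefore multiplies the number of nodes by $b$ and the time by $bL^{O(1)}$. The total is $b^DL^{O(D)}\le k^{1+o(1)}$.

### 4.3 Speed and Optimality Analysis

**Theorem 1 (Fastest coordination).** *Fix $K\ge1$ and $q\in(0,1)$. Let $G$ be $K$-balanced and let $\varepsilon\in(0,1)$.*

*(i) Achievability. Let $k=\max\{\kappa(G,\varepsilon),3\}$. There is a ferromagnetic $\theta$ with $\operatorname{err}(\theta)\le2\varepsilon$, $\|\theta\|_\infty\le c\log k$, and*

$$t_{\rm rel}(\theta)\le k\,e^{c\sqrt{\log k\,\log\log k}},\qquad t_{\rm mix}(\theta)\le k\,e^{c\sqrt{\log k\,\log\log k}}\log n,$$

*where $c$ depends only on $K$, $q$ and $\varepsilon$.*

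*(ii) Converse. For every $\gamma\in(0,1]$ and every $\theta$ with $\operatorname{err}(\theta)\le\varepsilon$,*

$$\kappa\big(G,\ c'\sqrt{\varepsilon/\gamma}\,\big)\le c'\,t_{\rm rel}(\theta)^{1+\gamma},$$

*where $c'$ depends only on $K$ and $q$.*

*(iii) Expanders. If $G$ is an $(\alpha m/n)$-expander and $\varepsilon\le\alpha q(1-q)/6$, then $\tau(G,\varepsilon)\ge2q(1-q)n$.*

Since $\kappa\le n$, part (i) gives mixing time at most $n^{1+o(1)}$ on every $K$-balanced network. Under the hypotheses of (iii), with $K,q,\alpha,\varepsilon$ fixed, we get $\tau(G,\varepsilon)=n^{1+o(1)}$. Combining (i) and (ii), and letting $\varepsilon\to0$ and then $\gamma\to0$, gives the following.

**Corollary 1.** *For every sequence $G_j$ of $K$-balanced networks with $n_j\to\infty$ nodes,*

$$\lim_{\varepsilon\downarrow0}\limsup_{j\to\infty}\frac{\log\tau(G_j,\varepsilon)}{\log n_j}=\lim_{\varepsilon\downarrow0}\limsup_{j\to\infty}\frac{\log\kappa(G_j,\varepsilon)}{\log n_j}.$$

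*Moreover, $\sup_j\tau(G_j,\varepsilon)<\infty$ for all $\varepsilon>0$ if and only if $\sup_j\kappa(G_j,\varepsilon)<\infty$ for all $\varepsilon>0$.*

***A degree condition is needed.*** Let $G$ be a star with center $o$, and suppose $\operatorname{err}(\theta)\le\min(q,1-q)/8$. Each value of $\sigma_o$ then has probability at least $\frac34\min(q,1-q)$. Given either value, the leaves are independent, and on average at most a quarter of them differ from it. By Hoeffding's inequality, their majority equals $\sigma_o$ except with probability at most $e^{-(n-1)/8}$. By (2), $\mathcal E(\sigma_o)\le e^{-(n-1)/8}$. So the relaxation time is exponential for every such $\theta$.

## 5 Comparison with the Nash Equilibrium

For an efficiency parameter $\beta>0$, the algorithms of [1] converge to the nontrivial Nash equilibrium $\theta^\circ$ of their game. It satisfies

$$\theta^\circ_i=-\beta C_i'(s_i),\qquad\theta^\circ_{ij}=\beta U_{ij}'(s_{ij}),\tag{5}$$

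and its gain is within $(n\log2)/\beta$ of the optimum [1, Theorems 1 and 2]. A standard bottleneck argument bounds its speed.

**Theorem 2 (Slowness of the equilibrium).** *Consider the instance (3) on an $(\alpha m/n)$-expander. There is $\beta_0$, depending only on $U$, $C$ and $\alpha$, such that for all $\beta\ge\beta_0$,*

$$t_{\rm rel}(\theta^\circ)\ge\exp\big(\alpha\,U'(q)\,\beta m/24\big).$$

On degree-balanced expanders, the equilibrium is therefore nearly optimal in gain but exponentially slower than necessary. Theorem 1 attains any fixed loss per edge in time $n^{1+o(1)}$.

## 6 Conclusion and Discussion

### 6.1 Summary

For consensus optima on degree-balanced networks, **CDM** can be nearly optimal and mix in almost linear time. Its best relaxation exponent equals the exponent of the community size. The couplings that achieve this are sparse and highly nonuniform, even when all agents are identical.

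### 6.2 Limitation and Future Work

Our parameter uses knowledge of the whole network, and we do not give a distributed rule that learns it. Our bounds concern **CDM** at a fixed parameter, and we make no claim about optima other than a consensus. We have not optimized the dependence on $\varepsilon$. We also do not know whether $n^{1+o(1)}$ can be improved to $O(n)$.

## Appendix A. Proof of Theorem 1

### A.1 Preliminary

Write $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$. We use three standard facts [18, 19].

**(P1)** Under a product law, the variance of a function is at most the sum of its expected conditional variances in the individual factors. The same holds for entropy.

**(P2)** If $\nu_{\min}$ is the least positive mass of $\nu$, then $\operatorname{Ent}_\nu(f^2)\le(2+\log(1/\nu_{\min}))\operatorname{Var}_\nu f$. If $\operatorname{Ent}_\pi(f^2)\le\rho\,\mathcal E^\pi(f)$ for all $f$, then the Glauber dynamics of $\pi$, started anywhere in its support, has relative entropy at most $e^{-t/\rho}\log(1/\pi_{\min})$ with respect to $\pi$ at time $t$.

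**(P3)** For ferromagnetic $\theta$, the copies of **CDM**$(\theta)$ from all initial states can be coupled so as to preserve the coordinatewise order.

**Lemma A.1 (Chen et al. [20]).** *Suppose the nodes of a directed graph route nonnegative demands fractionally to a set of $N$ sinks, with total flow at most $M$ through each node. Then they can also be routed so that each node forwards all its flow along a single arc, with total flow at most $M(1+\log N)$ through each node.*

**Lemma A.2 (after [14]).** *Let $F$ be a $\varphi$-expander, $0<\varphi\le1$, with $N\ge2$ nodes and maximum degree at most $\Delta$. Let $s\ge40\Delta\varphi^{-1}\log N$. If $H$ has maximum degree at most three and at most $\varphi N/(48\Delta s)$ vertices, then $F$ contains a subdivision of $H$ in which each edge becomes a path of at most $2s$ nodes.*

*Proof.* We maintain a partition $V(F)=A\cup B\cup Y$ and a set $I\subseteq V(H)$. The set $B$ is a disjoint union of connected *branch sets* $W_i$, $i\in I$, each of at most $s$ nodes. The sets $W_i$ and $W_j$ are adjacent whenever $i$ and $j$ are. We also maintain

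$$e(A,Y)\le\varphi|A|/4,\qquad|A|\le N/4.$$

Start with $Y=V(F)$. While $I\ne V(H)$, make the first applicable move.

1. If some $W_i$ has no neighbor in $Y$, move it to $A$ and remove $i$ from $I$.
2. If some $X\subseteq Y$ has $|X|\le|Y|/2$ and $e(X,Y\setminus X)<\varphi|X|/4$, move $X$ to $A$.
3. Otherwise, balls in $F[Y]$ grow by a factor $1+\varphi/(4\Delta)$ until they contain more than half of $Y$. So any three nodes of $Y$ lie in a connected subset of $Y$ of size at most $s$. Take $i\notin I$. For each neighbor $j\in I$ of $i$, choose a node of $Y$ adjacent to $W_j$. Let $W_i\subseteq Y$ be a nonempty connected set of at most $s$ nodes containing the chosen nodes. Move it to $B$ and add $i$ to $I$.

Every move preserves the first inequality. After a move we have $|A|\le3N/4$, so expansion gives

$$\varphi|A|/3\le\partial(A)\le\varphi|A|/4+\Delta|B|.$$

Hence $|A|\le12\Delta|B|/\varphi\le N/4$, which is the second inequality. In particular $Y$ is never empty. The pair $(|Y|,|I|)$ decreases lexicographically, so the process ends with $I=V(H)$.

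Choose one edge of $F$ for each edge of $H$. Each branch set contains at most three endpoints of these edges. Joining them to their median in a spanning tree of the branch set gives the subdivision. ∎

The next lemma is a form of the cutwidth bound of [11].

**Lemma A.3.** *Let $S$ be a tree of maximum degree at most $\Delta$. Let $\nu$ on $\{0,1\}^S$ be proportional to a product of nonnegative one-node weights and edge factors with values in $[\delta,1]$. Then $\operatorname{Var}_\nu f\le\delta^{-\Delta\log_2|S|}\,\mathcal E^\nu(f)$.*

*Proof.* The case $|S|=1$ is trivial. Otherwise, drop the factors on the edges at a centroid of $S$. The resulting law $\nu'$ is a product over trees of at most $|S|/2$ nodes, and $a\delta^\Delta\nu'\le\nu\le a\nu'$ for some $a>0$. By (2), $\operatorname{Var}_\nu\le a\operatorname{Var}_{\nu'}$ and $\mathcal E^\nu\ge a\delta^\Delta\mathcal E^{\nu'}$. Now apply (P1) and induction. ∎

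### A.2 Proof of Theorem 1 (i): One Expander

**Lemma A.4.** *For $k$ large in terms of $\Delta$ and $q$, steps S1–S3 can be carried out and give $\|\theta\|_\infty\le7L$. All nodes $i,j$ of $F$ satisfy $|s_i-q|\le1/L$ and $\mathbb P_\theta(\sigma_i\ne\sigma_j)\le1/L$. With probability at least $1-4/k$, all the copies in (P3) coincide at a time $t_0\le k\,e^{O(\sqrt{L\log L})}$.*

*Proof.* Throughout, inequalities are asserted for large $k$.

***Step 1: Feasibility.*** If $h=0$, then $H$ is a single site. Otherwise $H$ has at most $h$ sites, and Lemma A.2 applies with $\varphi=L^{-2}$ and $s=L^4$. In both cases the node set $W$ of the subdivision has $|W|\ge\max\{1,h/2\}\ge k'/(4L^7)$.

Every set $X$ disjoint from $W$ has

$$\partial_F(X)\ge L^{-2}\min(|X|,|W|)\ge|X|/(4L^9).$$

By the max-flow min-cut theorem, the nodes outside $W$ can each send one unit to $W$, with flow at most $4L^9$ on each edge. Lemma A.1 then gives pendant trees of at most $1+(1+4\Delta L^9)(1+L)\le L^{11}$ nodes.

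An edge factor $t^{\mathbf 1\{\sigma_i\ne\sigma_j\}}$ has correlation $(1-t)/(1+t)$, and correlations multiply when the interior of a path is summed out. The $\delta$-edges of a rung have total correlation at least $(1-2\delta)^{2L^4}\ge\frac12$. As $t$ ranges over $[\frac12,1]$, the correlation of the rung thus covers $[0,\frac16]$. This interval contains the required value $\tanh(J/2)$.

Let $\pi$ be $p_\theta$ conditioned on all registers being legal. Summing out a pendant tree gives a constant, and the factors (a) telescope. So by (4), the registers have law exactly $\mu$ under $\pi$. We work with $\pi$ until Step 6.

For a register node $v$, let the *block* $B_v$ consist of the pendant tree of $v$, together with the pendant trees of the interior nodes of the rung ending at $v$, if there is one. Then $|B_v|\le L^{16}$, each node lies in at most two blocks, and the edges carrying factors within a block form a tree.

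***Step 2: Accuracy.*** The interior values of a register have total weight at most $2\delta$, and $\delta/2\le e^{-Jr}\le\delta$. Hence the root register is constant except with probability at most $2\delta$, and its first state $\xi$ satisfies $|\mathbb E\xi-q|\le2\delta$. If a register is constant, each of its children equals the same constant with probability at least $1/(1+3\delta)$.

The ends of a $\delta$-edge differ with probability at most $2\delta$. To see this for an edge of a pendant tree, flip all the nodes below it. For an edge of a rung, flip the nodes between it and the weak edge, together with their pendant trees. Either map is injective, and it multiplies the weight of a disagreeing configuration by at least $1/(2\delta)$.

Every node is joined to a register by at most $L^{16}$ such edges. Therefore

$$\pi(\sigma_i\ne\xi)\le2\delta+3\delta D+2\delta L^{16}\le3L^{-4}\qquad\text{for all }i.\tag{6}$$

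***Step 3: One level of the hierarchy.*** Let $T_u$ be the set of nodes in the registers of $u$ and its descendants. We claim that

$$\mathcal E^\mu_{T_u}(f)\le A_1\sum_{u'\text{ child of }u}\mathcal E^\mu_{T_{u'}}(f)+A_2\sum_{v\in\text{register }u}\mathcal E^\mu_v(f),\tag{7}$$

where $A_1=64r^2/\delta^2$ and $A_2=216R^2/\delta^2$.

Condition on all registers outside $T_u$. Let $\nu$ be the law of $X_u$, let $Y$ collect the values of its proper descendants, and let $P_z$ be the law of $Y$ given $X_u=z$. Since $Z_u\le3$, we have $\nu\ge\delta w_u/6$, and this also holds at the root. Thus

$$\nu(z)\ge\frac{\delta^2}{6r}\ \text{ at checkpoints},\qquad\nu(z)\ge\frac{\delta^2}{6R}\ \text{ everywhere}.\tag{8}$$

Suppose that $x$ and $z$ lie in a closed interval between consecutive checkpoints. For each child, passing from $z$ to $x$ changes the end of at most one rung. Under $P_z$, the ratio $P_x/P_z$ is therefore a product of at most $b$ independent variables of mean one with values in $[e^{-2J},e^{2J}]$. Its second moment is at most $(1+16J^2)^b\le3$. By Cauchy–Schwarz, every function $\zeta$ of $Y$ satisfies

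$$|\mathbb E_{P_x}\zeta|\le\big(3\,\mathbb E_{P_z}\zeta^2\big)^{1/2}.\tag{9}$$

Write $f_z=f(z,\cdot)$, and set

$$g(z)=\mathbb E_{P_z}f_z,\qquad\mathsf v(z)=\operatorname{Var}_{P_z}f_z,\qquad\mathsf d(i)=\mathbb E_{P_i}(f_i-f_{i-1})^2.$$

For $x<z$ in one such interval,

$$g(z)-g(x)=\mathbb E_{P_x}[g(z)-f_z]+\sum_{x<i\le z}\mathbb E_{P_x}[f_i-f_{i-1}].$$

By (9), its absolute value is at most $\sqrt{3\mathsf v(z)}+\sum_{x<i\le z}\sqrt{3\mathsf d(i)}$. Now pass from $0$ to an arbitrary $z$ through the set $\mathcal Z$ of positive checkpoints. Since $|\mathcal Z|\le r$, Cauchy–Schwarz gives

$$(g(z)-g(0))^2\le9\Big(\mathsf v(z)+r\sum_{y\in\mathcal Z}\mathsf v(y)+R\sum_{i=1}^{R_u}\mathsf d(i)\Big).$$

Using $\operatorname{Var}f=\mathbb E_\nu\mathsf v+\operatorname{Var}_\nu g$ and (8), we obtain

$$\operatorname{Var}f\le\Big(10+\frac{54r^2}{\delta^2}\Big)\mathbb E_\nu\mathsf v+9R\sum_i\mathsf d(i).\tag{10}$$

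The subtrees of the children are independent given $X_u$, so $\mathbb E_\nu\mathsf v\le\sum_{u'}\mathcal E_{T_{u'}}(f)$ by (P1). Node $v_i$ lies on at most one rung, so $P_{i-1}\ge e^{-2J}P_i\ge P_i/2$. Hence

$$\mathcal E_{v_i}(f)\ge\frac12\sum_y\min\{\nu(i)P_i(y),\,\nu(i-1)P_{i-1}(y)\}\,(f_i(y)-f_{i-1}(y))^2\ge\frac{\delta^2}{24R}\,\mathsf d(i).$$

Substituting both bounds into (10) and averaging over the conditioning proves (7).

***Step 4: All levels.*** Iterating (7) gives

$$\mathcal E^\mu_{T_u}(f)\le A_1^DA_2\sum_{v\in T_u}\mathcal E^\mu_v(f).\tag{11}$$

We have $A_1\le bL^{42}$, $A_2\le b^5L^{O(1)}$, $b^D\le k$ and $D\le\sqrt{L/\log L}$. Therefore

$$A_1^DA_2\le k\,e^{O(\sqrt{L\log L})}.\tag{12}$$

Under the conditioning of Step 3, put $\tilde f(z)=(\mathbb E_{P_z}f_z^2)^{1/2}$. Then

$$\operatorname{Ent}(f^2)=\sum_z\nu(z)\operatorname{Ent}_{P_z}(f_z^2)+\operatorname{Ent}_\nu(\tilde f^2).$$

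The first term splits over the children by (P1). For the second, the triangle inequality in $L^2(P_z)$ gives

$$\operatorname{Var}_\nu\tilde f\le\mathbb E_\nu(\tilde f-|\mathbb Ef|)^2\le\operatorname{Var}f.$$

Since $2+\log(6R/\delta^2)\le L$, (P2) and (8) bound the second term by $L\operatorname{Var}f$. Recursing down the tree and using (11), we get

$$\operatorname{Ent}_\mu(f^2)\le L\sum_u\mathcal E^\mu_{T_u}(f)\le L(D+1)A_1^DA_2\,\mathcal E^\mu(f).\tag{13}$$

***Step 5: Rungs and pendant trees.*** Now let $f$ depend on all the nodes, and put $\bar f(X)=\mathbb E_\pi[f^2\mid X]^{1/2}$. Then

$$\operatorname{Ent}_\pi(f^2)=\operatorname{Ent}_\mu(\bar f^2)+\mathbb E\operatorname{Ent}_\pi(f^2\mid X).$$

For a register node $v$, let $f^v=\mathbb E_\pi[f\mid\sigma_{B_v^c}]$. Given $X$, the law of the nodes outside $B_v$ does not depend on $\sigma_v$. Hence neither does $\mathbb E_\pi[(f^v)^2\mid X]^{1/2}$. This function differs from $\bar f$ by at most $\mathbb E_\pi[(f-f^v)^2\mid X]^{1/2}$. By (2) and Lemma A.3,

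$$\mathcal E^\mu_v(\bar f)\le\mathcal E^\pi_{B_v}(f)\le\Gamma\sum_{i\in B_v}\mathcal E^\pi_i(f),\qquad\Gamma=\delta^{-16\Delta\log_2L}=e^{O(\log^2L)}.$$

Given $X$, the non-register nodes split into independent trees of at most $L^{16}$ nodes. Every configuration of such a tree $S$ has conditional probability at least $2^{-|S|}\delta^{|S|+1}$. By (P1), (P2) and Lemma A.3,

$$\mathbb E\operatorname{Ent}_\pi(f^2\mid X)\le L^{17}\,\Gamma\,\mathcal E^\pi(f).$$

Combining these bounds with (12) and (13) gives $\operatorname{Ent}_\pi(f^2)\le\rho\,\mathcal E^\pi(f)$, where

$$\rho=\big(2L(D+1)A_1^DA_2+L^{17}\big)\Gamma\le k\,e^{O(\sqrt{L\log L})}.$$

Each register and each non-register node contributes at most $L$ to $\log(1/\pi_{\min})$, which is therefore at most $k^2$. Put $t_0=6L\rho\le k^2$. By (P2) and Pinsker's inequality, the Glauber dynamics of $\pi$ is within total variation distance $k^{-2}$ of $\pi$ at time $t_0$, from every legal start.

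***Step 6: Removing the conditioning.*** All the weights $w_u$ lie in $[\delta/R,1]$. Passing from $i-1$ to $i$ changes at most one $Z_{u'}$, by a factor between $e^{-J}$ and $e^J$. So flipping one node changes the logarithm of the product of the factors (a) and (b) by at most

$$\log(R/\delta)+J+\Delta\log(1/\delta)\le L.$$

The same estimates, together with (c), give $\|\theta\|_\infty\le7L$.

From a legal configuration, **CDM**$(\theta)$ makes legal flips at exactly the rates of the Glauber dynamics of $\pi$. Each illegal flip has rate at most $e^{L-6L}=k^{-5}$. So the two chains can be coupled to agree up to time $t_0$, except with probability at most $k\cdot k^{-5}t_0\le k^{-2}$.

The all-zero and all-one configurations are legal. From either of them, **CDM**$(\theta)$ is thus within $2k^{-2}$ of $\pi$ at time $t_0$. In the coupling (P3), these two copies then differ at any given node with probability at most $4k^{-2}$. All other copies lie between them, including those with illegal starts. Hence all copies coincide at time $t_0$ with probability at least $1-4/k$.

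Applying this to a stationary copy gives $\|p_\theta-\pi\|_{\rm TV}\le5/k$. The accuracy claims now follow from (6) and $|\mathbb E_\pi\xi-q|\le2\delta$. ∎

### A.3 Proof of Theorem 1 (i): General Networks

We may replace $k$ by its maximum with a constant depending on $K,q,\varepsilon$, since this only changes $c$. Delete at most $\varepsilon m$ edges from $G$ to obtain a graph $G_0$ whose components have at most $k$ nodes.

***Step 1: Bounded degree.*** Put $\eta=\varepsilon/4$, $M=\lceil16n/\eta\rceil$ and $\Delta=\lceil272K/\eta^2\rceil$. Sample $M$ edges of $G$ independently and uniformly.

Let $X$ satisfy $\partial_{G_0}(X)\ge\eta m$. By the Chernoff bound, at least $M\partial_{G_0}(X)/(2m)$ samples lie in this cut of $G_0$, except with probability at most $e^{-\eta M/8}\le e^{-2n}$. So with probability at least $3/4$, this holds for all such $X$.

Discard a sample if one of its ends lies on more than $\Delta$ samples. The expected number of other samples at a given node is at most $2KM/n\le34K/\eta$. By Markov's inequality, a sample is discarded with probability at most $\eta/4$. So with probability at least $3/4$, at most $\eta M$ samples are discarded.

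Fix an outcome with both properties, and let $G'$ consist of the retained edges that belong to $G_0$. It has maximum degree at most $\Delta$, and each of its edges was sampled at most $\Delta$ times. Consequently,

$$\frac{\partial_{G_0}(X)}m\le2\eta+\frac{\Delta\,\partial_{G'}(X)}n\qquad\text{for all }X\subseteq V.\tag{14}$$

***Step 2: Expanders.*** While some component of $G'$ is not an $L^{-2}$-expander, split it along a violating cut and charge the deleted edges to the smaller side. Each node is charged at most $L^{-2}$ on each of at most $\log_2k$ occasions. So at most $2n/L$ edges are deleted. Apply Lemma A.4 to each resulting piece, and give all remaining edges coupling zero.

The set $X$ of active nodes satisfies $\mathbb E\,\partial_{G'}(X)\le(2+\Delta)n/L$. By (14), for large $k$,

$$\operatorname{err}(\theta)\le\varepsilon+2\eta+\frac{\Delta(\Delta+2)+1}L\le2\varepsilon.$$

In each period of length $t_0$, the copies on a given piece coalesce with probability at least $3/4$. After $j$ periods, all copies on $G$ therefore coincide except with probability at most $n4^{-j}$. This gives $t_{\rm mix}\le t_0\lceil\log_4(4n)\rceil$. Letting $j\to\infty$ gives $t_{\rm rel}\le t_0$. ∎

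### A.4 Proof of Theorem 1 (ii): Converse

Let $T=t_{\rm rel}(\theta)$, and let $\Sigma$ be the covariance matrix of $\sigma$. A linear function $\sum_ia_i\sigma_i$ has Dirichlet form at most $\|a\|_2^2/4$, so

$$\Sigma\preceq(T/4)\,I.\tag{15}$$

Put $v_0=q(1-q)/2$, $T'=T/(2v_0)\ge4$ and $V_0=\{i:|s_i-q|\le v_0\}$. Nodes in $V_0$ have variance at least $v_0$. At most $2\varepsilon m/v_0$ edges meet $V\setminus V_0$, and we make each node outside $V_0$ a part by itself. We now find a small set with small boundary inside any nonempty $Y\subseteq V_0$.

***Step 1: Many small eigenvalues.*** Let $\mathcal L$ be the Laplacian of $G[Y]$, and let $\Sigma_Y$ be the corresponding submatrix of $\Sigma$. Then

$$\operatorname{tr}\Sigma_Y\ge v_0|Y|,\qquad\operatorname{tr}(\mathcal L\Sigma_Y)=\sum_{(i,j)\in E(G[Y])}\operatorname{Var}(\sigma_i-\sigma_j)\le\varepsilon m.$$

Let $\Pi$ project onto the eigenspaces of $\mathcal L$ with eigenvalue at most $\omega=2\varepsilon m/(v_0|Y|)$. Since $I-\Pi\preceq\mathcal L/\omega$, we have $\operatorname{tr}(\Pi\Sigma_Y)\ge v_0|Y|/2$. By (15), $\Pi$ has rank at least $|Y|/T'$.

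***Step 2: A small set.*** Let $t=\gamma\log T'/(2\omega)$. Then $\operatorname{tr}e^{-2t\mathcal L}\ge|Y|\,T'^{-1-\gamma}$. So for some $x\in Y$, the probability vectors $p_s=e^{-s\mathcal L}\mathbf 1_x$ satisfy $\|p_t\|_2^2\ge T'^{-1-\gamma}$. We also have $\|p_0\|_2=1$ and

$$-\frac d{ds}\log\|p_s\|_2^2=\frac{2\langle p_s,\mathcal Lp_s\rangle}{\|p_s\|_2^2}\ge0.$$

Hence some $p=p_s$ with $s\le t$ satisfies

$$\langle p,\mathcal Lp\rangle\le(2\omega/\gamma)\|p\|_2^2,\qquad\|p\|_2^2\ge T'^{-1-\gamma}.$$

Let $g=(p-\|p\|_2^2/4)_+$. Since $p$ sums to one, the support of $g$ has at most $4T'^{1+\gamma}$ nodes, and $\|g\|_2^2\ge\|p\|_2^2/2$. Also $\langle g,\mathcal Lg\rangle\le\langle p,\mathcal Lp\rangle$. With $d=\max_id_i$, Cauchy–Schwarz gives

$$\sum_{(i,j)\in E(G[Y])}|g_i^2-g_j^2|\le\big(2d\,\|g\|_2^2\,\langle g,\mathcal Lg\rangle\big)^{1/2}\le(8d\omega/\gamma)^{1/2}\|g\|_2^2.$$

Averaging over the level sets of $g^2$, we find a nonempty $S\subseteq Y$ with

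$$|S|\le4T'^{1+\gamma},\qquad e(S,Y\setminus S)\le4\Big(\frac{d\varepsilon m}{\gamma v_0}\Big)^{1/2}\frac{|S|}{\sqrt{|Y|}}.$$

***Step 3: The partition.*** Start from $Y=V_0$, and repeatedly remove such a set $S$ as a new part. The quantities $|S|/\sqrt{|Y|}$ sum to at most $\sum_{j\le n}j^{-1/2}\le2\sqrt n$. Since $dn\le2Km$, the number of edges between parts is at most

$$\Big(8\sqrt{\frac{2K\varepsilon}{\gamma v_0}}+\frac{2\varepsilon}{v_0}\Big)m.$$

Every part has at most $v_0^{-2}T^{1+\gamma}$ nodes. This proves (ii). ∎

### A.5 Proof of Theorem 1 (iii): Expanders

Let $\operatorname{err}(\theta)\le\varepsilon$, and put $\bar\sigma=n^{-1}\sum_i\sigma_i$. Expansion gives

$$\mathbb E[\bar\sigma(1-\bar\sigma)]\le\mathbb E\min(\bar\sigma,1-\bar\sigma)\le\varepsilon/\alpha.$$

It also gives $d_i\ge\alpha m/n$ for all $i$, so $|\mathbb E\bar\sigma-q|\le2\varepsilon/\alpha$. Therefore

$$\operatorname{Var}\bar\sigma=\mathbb E\bar\sigma\,(1-\mathbb E\bar\sigma)-\mathbb E[\bar\sigma(1-\bar\sigma)]\ge q(1-q)-3\varepsilon/\alpha\ge q(1-q)/2.$$

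By (15), $\operatorname{Var}\bar\sigma\le t_{\rm rel}/(4n)$, and the claim follows. ∎

## Appendix B. Proof of Theorem 2

The graph is connected, so $n\le2m$ and the loss per edge at $\theta^\circ$ is at most $2/\beta$. By the example in Section 3.2, $\operatorname{err}(\theta^\circ)\to0$ as $\beta\to\infty$, uniformly in $G$.

Put $a=U'(q)=C'(q)>0$ and $\eta=\alpha a/24$. The functions $U'$ and $C'$ are Lipschitz, and $|s_{ij}-q|$ is at most the term of $(i,j)$ in $\operatorname{err}$. So by (5), for large $\beta$, the vector $\theta^\circ/\beta$ is within $\ell_1$-distance $\eta m$ of the vector with entries $-ad_i/2$ on nodes and $a$ on edges. Thus the configuration with active set $X$ has log-weight within $\beta\eta m$ of $-\beta a\,\partial(X)/2$.

Let $f=\mathbf 1\{|X|<\lfloor n/2\rfloor\}$. Every flip that changes $f$ starts or ends in the layer $|X|=\lfloor n/2\rfloor$, where $\partial(X)\ge\alpha m/3$. So $\mathcal E(f)$ is at most $n$ times the probability of that layer. Also, $\operatorname{Var}f$ is at least half the smaller of the probabilities of $X=\emptyset$ and $X=V$. Hence

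$$t_{\rm rel}(\theta^\circ)\ge\frac{\exp\big(\beta m(\alpha a/6-2\eta)\big)}{2n\,2^n}\ge\frac{e^{\alpha a\beta m/12}}{16^m}\ge e^{\alpha a\beta m/24}$$

for all sufficiently large $\beta$. ∎
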